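# Distribution-Free Learning under Martingale Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner on a data stream must forget, because the distribution behind the stream moves. If it moves by Δ per step in total variation, the optimal excess error at VC dimension $d$ is known to be of order $(d\Delta)^{1/3}$. Zhao and Zhou analysed exponential forgetting for a linear model under a different assumption, that the drift is a martingale. We determine what this assumption gives when no model is assumed. The main tool is a uniform martingale inequality for probability measures, which needs only i.i.d. complexity measures. It shows that one forgetting factor tracks the risks of every bounded loss class at a nearly optimal rate. For every VC class, the minimax excess error after $t$ examples is $\Theta(\min\{1,\sqrt{d/t}+\sqrt{d\Delta}+(db)^{1/3}\})$, where $b$ bounds the predictable part of the drift. On average over a long stream, the term $\sqrt{d\Delta}$ improves to $(d\Delta)^{2/3}$, up to a logarithm, with no knowledge of the drift. This is tight for linear classifiers. When $b=0$, the average error can be made to vanish exactly when the Littlestone dimension is finite.

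*Keywords:* data stream, distribution drift, martingale, forgetting factor, minimax rate

## 1 Introduction

Streaming data arrive without end, and their distribution changes while they arrive. A learner must therefore keep a bounded summary of the past and decide how quickly old examples lose their value.

Zhao and Zhou [ZZ17] proposed DFOP, which discounts old losses exponentially and aims to work without a model of the change. Their guarantee concerns linear regression whose parameter has martingale increments. Such increments largely cancel, so $n$ steps move the parameter by about $\sqrt n$ step lengths. However, their bound depends on the inverse of the weighted Gram matrix. It also does not cover classification, which is the subject of most of their experiments.

Distribution-free theory covers classification, but it allows all steps to point the same way, and its optimal rate is $(d\Delta)^{1/3}$ [BL97, Lon99]. We ask whether martingale cancellation survives for arbitrary distributions and arbitrary hypothesis classes.

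There is a reason to expect that it does not. Uniform martingale laws are governed by sequential complexities [RST15], and they fail even for thresholds on a line. We show that this obstruction disappears for martingales of *probability* measures. Drift with quadratic variation $V$ moves the risks of a class about as much as drawing $1/V$ independent examples does (Theorem 1). This leads to three results.

- Exponential forgetting with factor $\mu=\Delta$ tracks risks nearly optimally, for all bounded loss classes at once (Theorem 2).
- The minimax classification error at a given time is determined up to universal constants, for every VC class (Theorem 3). The classical cube-root rate is the case $b=\Delta$.
- The error averaged over time has a different exponent and obeys a Littlestone dichotomy (Theorem 4).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithms and guarantees, and Section 5 compares the rates. All proofs are in the Appendix.

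## 2 Related Work

**Learning with Drifting Distributions.** The worst-case agnostic rate is due to Barve and Long [BL97] and Long [Lon99]. Mohri and Muñoz Medina [MM12] replaced total variation by a class-dependent discrepancy. Mazzetto and Upfal [MU23] adapted to an unknown discrepancy, and Brock and Nagler [BN26] proved fast rates for weighted risk minimization. These last three results take the accumulated drift as an input. Theorem 1 bounds that input, in its discrepancy form, when the drift is random. Square-root tracking laws for random-walk parameters are classical in linear models with sufficiently excited features [GLP93].

**Martingales of Measures.** Martingales of probability measures underlie conditionally identically distributed sequences [BPR04] and martingale posteriors [FHW23]. Smooth-norm inequalities [JN08], which [ZZ17] also uses, control finitely many test functions. We know of no earlier quantitative inequality for general VC classes.

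**Techniques Used.** Testing a random measure through its product measures is standard for Fleming–Viot processes [EK93]. Covers built from a small sample were used to obtain stability in [DF20]. Algorithm 2 combines recursively refreshed covers, as in Blanchard's smoothed online learner [Bla24], with linearized chaining [GG15] and the Prod update [CMS07]. We also use double sampling [VC71], Dudley's chaining, Assouad's method, and a Ramsey reduction as in [ALMM19]. The main new steps are Lemmas 2 and 3, which bound how quickly a cover deteriorates under martingale drift.

## 3 Preliminaries

Examples lie in a standard Borel space $\mathcal Z$. Function classes are countable and have a fixed enumeration. We write $\lesssim$ and $\asymp$ for relations that hold up to universal constants.

For a signed measure $D$ of total mass zero, let
$$\|D\|=\sup_A|D(A)|,\qquad Df=\int f\,dD,\qquad \|D\|_{\mathcal F}=\sup_{f\in\mathcal F}|Df|.$$
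Then $|Df|\le\operatorname{osc}(f)\|D\|$, where $\operatorname{osc}(f)=\sup f-\inf f$.

Let $(\mathcal G_s)$ be a filtration and $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal G_s]$. The distribution $P_s$ is a $\mathcal G_s$-measurable random probability measure. The example $z_s$ is $\mathcal G_{s+1}$-measurable and has law $P_s$ given $\mathcal G_s$. Put $D_s=P_{s+1}-P_s$.

**Definition 1.** For $0\le b\le\Delta\le1$, this process is a *$(\Delta,b)$-stream* if, for all $s$,
$$\mathbb E\|D_s\|^2\le\Delta^2,\qquad \mathbb E\|\mathbb E_sD_s\|\le b .$$

Martingale drift is the case $b=0$. The case $b=\Delta$ includes every deterministic sequence with steps at most Δ. The drift may react to past examples. For any time interval under discussion, we write
$$V=\sum_s\mathbb E\|D_s\|^2,\qquad B=\sum_s\mathbb E\|\mathbb E_sD_s\|,$$
where the sums run over its transitions.

For example, let the features follow any fixed law on the unit ball. Let the labels be logistic, or Gaussian with unit variance, with linear predictor $w_s^{\mathsf T}x$. Suppose, as in [ZZ17], that $w_s$ is a martingale, with mean squared step at most $\gamma^2$. The first two derivatives of the label density in the predictor have bounded $L_1$ norm. Taylor's formula then gives $\Delta\lesssim\gamma$ and $b\lesssim\gamma^2$.

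**Complexity.** For a class $\mathcal F$ of $[0,1]$-valued functions, let
$$U_m=\sup_Q\mathbb E\|Q_m-Q\|_{\mathcal F},\qquad u_m=U_m+m^{-1/2},$$
where $Q_m$ is the empirical measure of $m$ independent draws from $Q$. Let $N(\gamma,k)$ be the largest sup-norm $\gamma$-covering number of $\mathcal F$ on $k$ points. We use two published bounds.

- A binary class of VC dimension at most $d$ has $N(0,k)\le(ek/d)^d$ for $k\ge d$ (Sauer's lemma).
- For $0<\gamma\le1$, we have $\ln N(\gamma,k)\lesssim(1+\operatorname{fat}(\gamma/4))\ln^2(2k/\gamma)$, where $\operatorname{fat}$ is the fat-shattering dimension [ABCH97].

**Classification.** Here $z=(x,y)$ with $y\in\{\pm1\}$, and $\mathcal H$ has VC dimension $d\ge1$. Let $R_s(h)=P_s(h(x)\ne y)$ and $R_s^*=\inf_{h\in\mathcal H}R_s(h)$. A learner computes $\hat y_s$ from $z_1,\dots,z_{s-1}$, $x_s$ and private coins. Its excess error is $e_s=\Pr[\hat y_s\ne y_s]-\mathbb ER_s^*$. In parallel with the holdout and accumulated accuracies of [ZZ17], define
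$$\mathrm{Hold}_t=\inf\sup e_{t+1},\qquad \mathrm{Acc}_T=\inf\sup\frac1T\sum_{s=1}^Te_s .$$
The infima are over learners and the suprema are over $(\Delta,b)$-streams.

## 4 Distribution-Free Learning under Martingale Drift

### 4.1 Algorithm

Exponential forgetting with factor $\mu\in(0,1]$ maintains
$$\hat P_1=\delta_{z_1},\qquad \hat P_t=(1-\mu)\hat P_{t-1}+\mu\,\delta_{z_t}.$$
Minimizing the squared loss of a linear model under $\hat P_t$ gives DFOP, up to initialization.

Our sharper results use several memory lengths. Coarse distinctions between hypotheses are learned from a long past, and fine distinctions from a short one. For a binary class and a list of examples, the *projection* $\pi$ sends each member to the first member that agrees with it on the list. In both algorithms $\pi_0\equiv0$.

**Algorithm 1 (holdout error).** The input is an integer $J\ge1$. Let $\mathcal F$ be the class of 0–1 losses of $\mathcal H$, and set $n=d8^J$, $n_j=n2^{-j}$, $k_j=d4^j$. Run consecutive stages $j=1,\dots,J$, the last of which ends with $z_t$. Stage $j$ has two steps.

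1. Read $k_j$ examples, and let $\pi_j$ be the projection of $\mathcal F$ on them.
2. Read $n_j$ more examples, and record the average over them of each *link* $\pi_jf-\pi_{j-1}f$.

Let $\hat R(f)$ be the sum of the $J$ averages belonging to $f$. Output a classifier whose loss minimizes $\hat R$.

**Algorithm 2 (accumulated error).** The input is an integer $J\ge2$. Set
$$k_j=d2^j,\qquad n_j=d\min\{4^J,8^J4^{-j}\},\qquad \eta_j=\tfrac12\sqrt{k_j/n_j}.$$
Predict arbitrarily for $k_J$ rounds. After that, each level $j=1,\dots,J$ cuts time into blocks of length $n_j$. These blocks are nested.

1. At the start of a level-$j$ block, let $\pi_j$ be the projection of $\mathcal H$ on the last $k_j$ examples. Give weight 1 to each distinct link $v=(\pi_jh-\pi_{j-1}h)/2$, $h\in\mathcal H$.
2. In round $s$, let $\bar v_j$ be the weighted mean of the level-$j$ links, and put $q_s=2\sum_j\bar v_j(x_s)$. Predict $+1$ with probability $(1+q_s)/2$, clipped to $[0,1]$.
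3. Put $g_s=y_s\mathbf 1\{y_sq_s<1\}$. Multiply the weight of each level-$j$ link $v$ by $1+\eta_jg_sv(x_s)$.

For fixed $J$, both algorithms need only a buffer of recent examples and finite tables. Their sizes do not depend on the length of the stream, but the tables can be exponential in $d$.

### 4.2 Theoretical Guarantee

We begin with a smoothness property of product measures.

**Lemma 1.** *Let $g:\mathcal Z^k\to\mathbb R$ be measurable and change by at most 1 when one argument changes. Put*
$$\psi_{g,P}(z)=\sum_{i=1}^k\int g(\zeta_1,\dots,\zeta_{i-1},z,\zeta_{i+1},\dots,\zeta_k)\,dP^k(\zeta).$$
*Then $\operatorname{osc}(\psi_{g,P})\le k$, and for all probability measures $P,P'$,*
$$\Big|\int g\,dP'^k-\int g\,dP^k-(P'-P)\psi_{g,P}\Big|\le k^2\|P'-P\|^2.$$

It follows that a cover chosen at time 0 remains accurate for a long time.

**Lemma 2.** *Let $P_0,\dots,P_n$ be adapted probability measures, let $\gamma\ge0$ and $k\ge1$, and let $N\ge N(\gamma,2k)$. After an auxiliary sample is added to the filtration, there is a $\mathcal G_0$-measurable map $\pi:\mathcal F\to\mathcal F$ with at most $N$ values and the following properties. Put $E_f=\{|f-\pi f|>6\gamma\}$ and $g(\zeta)=\sup_f\sum_{i\le k}\mathbf 1_{E_f}(\zeta_i)$. Then, for every $s\le n$,*
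$$\mathbb E\int g\,dP_0^k\le2\log_2N+2,\qquad \mathbb E\sup_fP_s(E_f)\le\frac{2\log_2N+2}{k}+kV+B .$$

**Theorem 1 (uniform martingale inequality).** *Let $P_0,\dots,P_n$ be any adapted probability measures.*

*(i) If $\mathcal F$ is binary with VC dimension $d\ge1$, then*
$$\mathbb E\|P_n-P_0\|_{\mathcal F}\lesssim\sqrt{dV\ln\big(e+\tfrac1{dV}\big)}+B.$$

*(ii) For every $[0,1]$-valued class $\mathcal F$ and every integer $m\ge1$,*
$$\mathbb E\|P_n-P_0\|_{\mathcal F}\lesssim(1+mV)\,u_m\ln^2(em)+B.$$

**Remark.** Part (ii) is nearly tight for every class. Take independent $\xi_i\sim Q$ and $P_s=Q+\frac1m\sum_{i\le s}(\delta_{\xi_i}-Q)$. This martingale has $V\le1/m$ and ends at $Q_m$.

Positivity of the measures is essential. Consider thresholds in $(0,1)$ and signed increments $\Delta\sigma_s(\delta_{a_s}-\delta_1)$ with independent random signs $\sigma_s$. Choose $a_s$ by bisection, moving right when $\sigma_s=1$ and left otherwise. Some threshold then selects exactly the points with $\sigma_s=1$, so the expected supremum is at least $n\Delta/2$.

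**Theorem 2 (exponential forgetting).** *Let $\mathcal F$ be any $[0,1]$-valued class and let $m=\lceil(\mu+\Delta^2/\mu)^{-1}\rceil$. On every $(\Delta,b)$-stream,*
$$\mathbb E\|\hat P_t-P_{t+1}\|_{\mathcal F}\lesssim(1+t\mu)(1-\mu)^t+u_m\ln^2(em)+b/\mu .$$
*Conversely, let $\Delta>0$ and $m=\lceil1/(2\Delta)\rceil$, the value obtained from $\mu=\Delta$. Every estimator $\hat R$ based on $z_1,\dots,z_t$ satisfies*
$$\sup_{(\Delta,0)\text{-streams}}\mathbb E\sup_f|\hat R(f)-P_{t+1}f|\ge U_m/8 .$$

**Remark.** The three terms come from initialization, from noise together with random drift, and from predictable drift. A minimizer of $\hat P_tf$ has excess risk at most $2\|\hat P_t-P_{t+1}\|_{\mathcal F}$.

Storing $m$ examples is enough. Keep $m$ slots, initialized to $z_1$, and overwrite each one independently with probability $\mu$ in every round. Given the stream, the slots are independent draws from $\hat P_t$, so using them adds at most $U_m$ to the error.

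The cover in Lemma 2 serves only in the analysis. The algorithms must build their covers from examples to which the drift can react.

**Lemma 3.** *Let $\mathcal F$ be binary with VC dimension at most $d$, and let $d\le k<\tau$. With $V,B$ taken over the times $1,\dots,\tau$,*
$$\mathbb E\sup\{P_\tau(f\ne f'):f,f'\in\mathcal F\text{ agree on }z_1,\dots,z_k\}\lesssim\frac{d\ln(2ek/d)}k+kV+B .$$

**Theorem 3 (holdout error).** *For every $\mathcal H$ of VC dimension $d\ge1$ and every $t\ge1$,*
$$\mathrm{Hold}_t\asymp\min\Big\{1,\ \sqrt{d/t}+\sqrt{d\Delta}+(db)^{1/3}\Big\}.$$
*Algorithm 1 attains the upper bound when $J$ is chosen from $d,t,\Delta,b$.*

**Theorem 4 (accumulated error).** *Let $\mathcal H$ have VC dimension $d\ge1$, and put*
$$\varepsilon_*=\min\{1,\ (d/T)^{1/3}+(d\Delta)^{2/3}+(db)^{1/3}\}.$$

*(i) One learner, which knows $\mathcal H$ and $T$ but neither Δ nor $b$, has $\frac1T\sum_se_s\lesssim\varepsilon_*\ln(e/\varepsilon_*)$ on every $(\Delta,b)$-stream.*

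*(ii) Always $\liminf_T\mathrm{Acc}_T\gtrsim\min\{1,(db)^{1/3}\}$. For the linear classifiers $\operatorname{sign}(w^{\mathsf T}x)$, $w\in\mathbb Q^d$, $d\ge2$, also $\mathrm{Acc}_T\gtrsim\min\{1,(d\Delta)^{2/3}\}$ for every $T$, even when $b=0$.*

*(iii) Let $b=0$ and $\Delta>0$. If $\mathcal H$ has finite Littlestone dimension, then $\mathrm{Acc}_T\to0$. Otherwise $\mathrm{Acc}_T\ge\Delta^{2/3}/5$ for every $T$.*

**Remark.** The two criteria differ because $R_s^*$ is a bounded supermartingale when $b=0$. The drift can make an old optimum obsolete at any chosen time, but it cannot do so often. The cost that persists is that of refreshing covers.

## 5 Comparisons and Parameter Study

The table gives the orders of the minimax errors for $d\Delta\le1$ and long streams.

| Drift | Holdout error | Accumulated error |
|---|---|---|
| Arbitrary, $b=\Delta$ (the classical rate) | $(d\Delta)^{1/3}$ | $(d\Delta)^{1/3}$ |
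| Nearly a martingale, $b\le d\Delta^2$ | $(d\Delta)^{1/2}$ | $(d\Delta)^{2/3}$ up to a logarithm, for linear classifiers |
| Martingale, finite Littlestone dimension | $(d\Delta)^{1/2}$ | $0$ |

In [ZZ17], the forgetting factor is chosen as the reciprocal of a period over which the distribution is stable. Theorem 2 identifies this period as $1/\Delta$ whenever $b\le\Delta^{3/2}$. It does not depend on the class, whereas the classical window length $(d/\Delta^2)^{1/3}$ does.

## 6 Conclusion

Martingale drift can be exploited without a linear model, excitation or finite sequential complexity. It improves the minimax exponent from $1/3$ to $1/2$ at a given time and to $2/3$ on average.

Our results concern expected risk for bounded losses. They do not address parameter recovery or running time. The upper and lower bounds in Theorems 2 and 4 differ by logarithmic factors. The $\Delta^{2/3}$ lower bound uses rare jumps that react to the data, and the accumulated rate for drift that ignores the data remains open.

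# Appendix

## A Proof of Theorem 1

### A.1 Finite Families

The following bounds are standard.

**Lemma 4.** *For $i\le N$, let $\psi_{i,s}$ and $\chi_{i,s}$ be $\mathcal G_s$-measurable functions on $\mathcal Z$, with $\operatorname{osc}(\psi_{i,s})\le1$ and $|\chi_{i,s}|\le1$. For $\beta>0$ and $0<\lambda\le1$,*
$$\mathbb E\max_i\sum_sD_s\psi_{i,s}\le\frac{\ln N}\beta+\frac{\beta V}2+B,\tag{1}$$
$$\mathbb E\max_i\sum_s\big[\chi_{i,s}(z_s)-P_s\chi_{i,s}-\lambda P_s\chi_{i,s}^2\big]\le\frac{\ln N}\lambda.\tag{2}$$

**Proof.** Let $\Lambda(x)=\beta^{-1}\ln\sum_ie^{\beta x_i}\ge\max_ix_i$. Its gradient $w$ is a probability vector, and
$$\Lambda(x+a)\le\Lambda(x)+\langle w,a\rangle+\beta\|a\|_\infty^2/2.$$
Apply this to the vector of partial sums, with $a_i=D_s\psi_{i,s}$. The function $\sum_iw_i\psi_{i,s}$ is $\mathcal G_s$-measurable and has oscillation at most 1. So the linear term has conditional mean at most $\|\mathbb E_sD_s\|$. Summing over $s$ gives (1).

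For (2), use $e^x\le1+x+x^2$ on $[-1,1]$. It shows that the exponential of $\lambda$ times each sum has mean at most 1. Add these bounds over $i$ and apply Jensen's inequality. ∎

### A.2 Proof of Lemma 1

Each of the $k$ summands of $\psi_{g,P}$ has oscillation at most 1.

Let $D=P'-P$ and $\varphi(r)=\int g\,d(P+rD)^k$ for $0\le r\le1$. Then $\varphi'(0)=D\psi_{g,P}$. The second derivative is a sum of $k(k-1)$ integrals. Each has $D$ in two coordinates and the probability measure $P+rD$ in the others.

Write $D=\|D\|(\nu^+-\nu^-)$ with probability measures $\nu^\pm$. Each integral is then $\|D\|^2$ times an average of double differences of $g$, which have absolute value at most 2. Hence $|\varphi''|\le2k^2\|D\|^2$, and Taylor's formula finishes the proof. ∎

### A.3 Proof of Lemma 2

Draw $S'\sim P_0^k$, independently of everything else given $P_0$, and add it to every $\mathcal G_s$. This changes neither $V,B$ nor the conditional laws of the examples.

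Go through $\mathcal F$ in order. Call $f$ a center if its sup-distance on $S'$ from every earlier center exceeds $2\gamma$. There are at most $N$ centers. Let $\pi f$ be the first center within $2\gamma$ of $f$ on $S'$.

Draw a second sample $S\sim P_0^k$, independently given $P_0$. Condition on $P_0$ and the $k$ unordered pairs $\{S_i,S_i'\}$, and fix a $\gamma$-cover of size at most $N$ on these $2k$ points. Each pair $a,a'$ of cover elements defines the set of positions where $|a-a'|>4\gamma$.

If $a,a'$ approximate $f,\pi f$, this set avoids $S'$ and contains every position of $S$ that lies in $E_f$. A fixed set of at least $r$ positions avoids $S'$ with conditional probability at most $2^{-r}$. Therefore $\Pr[g(S)\ge r]\le N^22^{-r}$. Summing $\min\{1,N^22^{-r}\}$ over $r\ge1$ proves the first bound.

The function $g$ is $\mathcal G_0$-measurable, so Lemma 1 gives
$$\mathbb E\int g\,dP_{s+1}^k\le\mathbb E\int g\,dP_s^k+k\,\mathbb E\|\mathbb E_sD_s\|+k^2\,\mathbb E\|D_s\|^2 .$$
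Sum these inequalities and use $k\sup_fP_s(E_f)\le\int g\,dP_s^k$. ∎

### A.4 Proof of Theorem 1

**(i)** We may assume $0<dV\le1$. Put $L=\ln(e+1/(dV))$ and $k=\lceil\sqrt{dL/V}\rceil\ge d$. Sauer's lemma gives $\ln N(0,2k)\lesssim dL$. With $\pi$ from Lemma 2 at $\gamma=0$,
$$|(P_n-P_0)f|\le|(P_n-P_0)\pi f|+P_n(E_f)+P_0(E_f).$$
Apply (1) with $\beta=k$ to the functions $\pm\pi f$, and apply Lemma 2 to the other two terms. The total is $\lesssim dL/k+kV+B$, as required.

**(ii)** Write $u=u_m$ and $L=\ln(em)$.

*Entropy.* Suppose $v$ points are $\gamma$-shattered, with $2\le v\le m$, and let $Q$ be uniform on them. Take the two functions that realize the sign pattern of $Q_m-Q$ and its opposite. They show that
$$\|Q_m-Q\|_{\mathcal F}\ge\gamma\sum_i|Q_m(i)-1/v|.$$
The second and fourth binomial moments give $\mathbb E|Q_m(i)-1/v|\gtrsim(mv)^{-1/2}$. Thus $U_m\gtrsim\gamma\sqrt{v/m}$.

Consequently there is a universal $C_0\ge1$ such that, for $C_0u\le\gamma\le1/2$, we have $\operatorname{fat}(\gamma/4)<m$ and $1+\operatorname{fat}(\gamma/4)\lesssim mu^2/\gamma^2$. If $C_0u>1/2$, the theorem is trivial.

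Otherwise, put $\gamma_j=2^{-j}$ and let $J$ be the largest integer with $\gamma_J\ge C_0u$. Then $J\lesssim L$. For $1\le j\le J$, take $k_j=\lceil muL/\gamma_j\rceil\le2mL$. The covering bound of Section 3 gives
$$1+\ln N(\gamma_j,2k_j)\lesssim H_j:=mu^2L^2/\gamma_j^2.$$
Let $\pi_j$ and $E_{j,f}$ be given by Lemma 2 with parameters $\gamma_j,k_j$.

*Clipped chain.* Put $f_0=0$. Obtain $f_j$ by adding to $f_{j-1}$ the function $\pi_jf-f_{j-1}$, clipped to $[-6\gamma_j,6\gamma_j]$. We claim that, pointwise,
$$|f-f_j|\le6\gamma_j+12\sum_{i\le j}\gamma_i\mathbf 1_{E_{i,f}}.\tag{3}$$
This holds for $j=0$. On $E_{j,f}$, step $j$ increases the error by at most $6\gamma_j$. Outside $E_{j,f}$, the step moves towards a value within $6\gamma_j$ of $f$, so
$$|f-f_j|\le\max\{6\gamma_j,\ |f-f_{j-1}|-6\gamma_j\}.$$
Since $\gamma_{j-1}=2\gamma_j$, both cases preserve (3).

The link $f_j-f_{j-1}$ has oscillation at most $12\gamma_j$ and is determined by $\pi_1f,\dots,\pi_jf$. The logarithm of the number of such links is therefore $\lesssim\sum_{i\le j}H_i\lesssim H_j$. Apply (1) with $\beta=k_j$ to the rescaled links and their negatives. Bound the remainder $f-f_J$ by (3) and Lemma 2. This gives
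$$\mathbb E\|P_n-P_0\|_{\mathcal F}\lesssim\gamma_J+\sum_{j\le J}\gamma_j\Big(\frac{H_j}{k_j}+k_jV+B\Big)\lesssim uL^2(1+mV)+B.\qquad∎$$

## B Proof of Theorem 2

**Upper bound.** For $n\le t$, let $W_n$ be the empirical measure of the last $n$ examples, and put $r=t-n+1$. The adapted probability measures
$$\tilde P_s=\frac1n\Big(\sum_{r\le i<s}\delta_{z_i}+(t+1-s)P_s\Big),\qquad r\le s\le t+1,$$
run from $P_r$ to $W_n$. Their increments are $(\delta_{z_s}-P_s+(t-s)D_s)/n$. So this process has $V\le2/n+2n\Delta^2$ and $B\le nb$. Applying Theorem 1(ii) to both $\tilde P$ and $P$ gives
$$\mathbb E\|W_n-P_{t+1}\|_{\mathcal F}\lesssim(1+m/n+mn\Delta^2)\,u_m\ln^2(em)+nb.\tag{4}$$

Let $w_n=n\mu^2(1-\mu)^{n-1}$ for $n\ge1$. These weights satisfy
$$\sum_nw_n=1,\qquad\sum_{n>i}\frac{w_n}n=\mu(1-\mu)^i,\qquad\sum_nnw_n\le\frac2\mu .$$
Hence $\hat P_t-\sum_{n\le t}w_nW_n$ is a nonnegative measure. Its mass is $\sum_{n>t}w_n=(1+t\mu)(1-\mu)^t$. Average (4) with the weights $w_n$, and use $m(\mu+\Delta^2/\mu)\le2$. This last inequality can fail only when $m=1$, where the claim is trivial.

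**Lower bound.** Fix $Q$ and draw $\xi_1,\dots,\xi_m$ independently from it. Release $\xi_i$ to the filtration at time $t+1-m+i$, or at time 1 if that is later. Put
$$P_s=Q+\frac1{2m}\sum_{i\text{ released by }s}(\delta_{\xi_i}-Q).$$
This is a martingale with steps at most $1/(2m)\le\Delta$.

Generate $z_s$ by drawing a uniform index $i\le2m$. Return $\xi_i$ if $i\le m$ and it has been released, and a fresh draw from $Q$ otherwise. Let $I$ be the set of $i\le m$ for which $\xi_i$ is never returned up to time $t$. Each $\xi_i$ is available for at most $m$ rounds, so $\mathbb E|I|\ge m/2$.

Given the indices and the examples, the $\xi_i$ with $i\in I$ are independent with law $Q$. Resample them to obtain a conditionally independent copy $P'_{t+1}$. The triangle inequality and Jensen's inequality bound the error of any estimator from below by
$$\tfrac12\mathbb E\|P_{t+1}-P_{t+1}'\|_{\mathcal F}\ge\frac1{4m}\mathbb E\Big\|\sum_{i\in I}(\delta_{\xi_i}-Q)\Big\|_{\mathcal F}\ge\frac{\mathbb E|I|}{4m}\,\mathbb E\|Q_m-Q\|_{\mathcal F}.$$
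The last step uses that $\mathbb E\|Q_r-Q\|_{\mathcal F}$ is nonincreasing in $r$. Take the supremum over $Q$. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 3

The disagreement sets $A=\{f\ne f'\}$ have at most $N=(2ek/d)^{2d}$ traces on $2k$ points. Apply Lemma 2 to this class, starting at time 1, with $\gamma=0$. It gives $\pi$ and $g$ such that $\Gamma=\int g\,dP_1^k$ has $\mathbb E\Gamma\lesssim\ln N$.

Fix a set $c$ in the range of $\pi$, and define
$$g_c(\zeta)=\sup_{A:\pi A=c}\sum_{i\le k}\mathbf 1_{c\setminus A}(\zeta_i),\qquad M_s=\int g_c(z_1,\dots,z_{s-1},\cdot)\,dP_s^{k-s+1}.$$
Since $g_c\le g$, we have $M_1\le\Gamma$.

Let $*$ be a dummy point that belongs to no set. For $z\in\mathcal Z\cup\{*\}$, put
$$g_{s,z}=g_c(z_1,\dots,z_{s-1},z,\cdot),\qquad\phi_s(z)=\int(g_{s,z}-g_{s,*})\,dP_s^{k-s},\qquad\psi_{s,z}=\psi_{g_{s,z},P_s}.$$
Then $0\le\phi_s\le\mathbf 1_c$, and $\psi_{s,z}=\psi_{s,*}$ whenever $z\notin c$. Lemma 1 gives
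$$M_{s+1}-M_s\le\phi_s(z_s)-P_s\phi_s+D_s\psi_{s,z_s}+k^2\|D_s\|^2.$$

The function $\psi_{s,z_s}$ need not be $\mathcal G_s$-measurable, but $\psi_{s,*}$ is. Replacing one by the other costs
$$D_s(\psi_{s,z_s}-\psi_{s,*})\le2k\|D_s\|\mathbf 1_c(z_s)\le\tfrac14\mathbf 1_c(z_s)+4k^2\|D_s\|^2.$$

Now suppose that $c=\pi A$ for some $A$ containing none of $z_1,\dots,z_k$. Then $M_{k+1}=\sum_{s\le k}\mathbf 1_c(z_s)$. Put $\chi_s=\phi_s-\frac34\mathbf 1_c$, so that $\chi_s^2\le\mathbf 1_c$. Summing the increments and rearranging gives
$$\frac12\sum_{s\le k}P_s(c)\le\Gamma+\sum_{s\le k}\Big[\chi_s(z_s)-P_s\chi_s-\tfrac14P_s\chi_s^2\Big]+\sum_{s\le k}D_s\psi_{s,*}+5k^2\sum_{s\le k}\|D_s\|^2.$$

The right side is defined for each of the at most $N$ sets $c$. Apply (2) with $\lambda=1/4$, and (1) with $\beta=k$ to the functions $\psi_{s,*}/k$. The maximum of the right side over $c$ then has expectation $\lesssim\ln N+k^2V+kB$.

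Finally,
$$P_\tau(A)\le\frac1k\sum_{s\le k}P_s(c)+\sum_{s<\tau}\min\{s/k,1\}\,D_s(c)+P_\tau(A\triangle\pi A).$$
The first term has just been bounded. The second is bounded by (1) with $\beta=k$, and the third by Lemma 2. Each has expected supremum $\lesssim(\ln N)/k+kV+B$ over the sets $A$ that avoid the sample. ∎

### C.2 Upper Bound

Choose the largest $J\ge1$ such that $n=d8^J$ satisfies
$$2n\le t,\qquad n\Delta\le1,\qquad nb\le\varepsilon:=\sqrt{d/n}=8^{-J/2}.$$
If there is none, the claimed rate is of constant order and any classifier attains it. Otherwise, maximality gives $\varepsilon\lesssim\sqrt{d/t}+\sqrt{d\Delta}+(db)^{1/3}$.

Stage $j$ starts at most $4n_j$ steps before time $t+1$, since $k_i\le n_i$ for $i\le J$. In particular, all stages fit into the stream.

Let $\rho_j(s)=\sup_fP_s(f\ne\pi_jf)$. Note that $k_jn_j\Delta^2\le2^j\varepsilon^2\le4^{-j}$. From the time $\pi_j$ is built until time $t+1$, Lemma 3 therefore gives
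$$\mathbb E\rho_j(s)\lesssim j4^{-j}+\varepsilon2^{-j}.\tag{5}$$

The level-$j$ links are known before their averaging block begins, and the logarithm of their number is $\lesssim dj$. Each link $\ell$ satisfies $P_s\ell^2\le\rho_j(s)+\rho_{j-1}(s)$, where $\rho_0\le1$. We split its estimation error into two parts.

*Sampling error.* Apply (2) to the links and their negatives, with $\lambda=\varepsilon8^{j/2}\le1$. With $s$ ranging over the averaging block,
$$\mathbb E\max_\ell\Big|\frac1{n_j}\sum_s(\ell(z_s)-P_s\ell)\Big|\lesssim\frac{dj}{\lambda n_j}+\lambda(j4^{-j}+\varepsilon2^{-j})\lesssim\varepsilon j2^{-j/2}.$$

*Drift error.* The measure $P_{t+1}-n_j^{-1}\sum_sP_s$ is a sum of at most $4n_j$ increments with deterministic weights in $[0,1]$. All of them occur after the links are known. Optimizing $\beta$ in (1) bounds the expected maximal drift error by a constant times
$$\Delta\sqrt{djn_j}+n_jb\lesssim\varepsilon j2^{-j/2}.$$

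The links of $f$ sum to $\pi_Jf$, and $\mathbb E\rho_J(t+1)\lesssim\varepsilon$ by (5). Summing over $j$ gives $\mathbb E\sup_f|\hat R(f)-P_{t+1}f|\lesssim\varepsilon$. The excess error is at most twice this quantity. ∎

### C.3 Lower Bound

Let $x$ be uniform on $d$ shattered points. At time $s$, give the $i$-th point the label $+1$ with probability $(1+\theta_{i,s})/2$, where $|\theta_{i,s}|\le1/2$. Examples are independent given $\theta$. Then
$$\|D_s\|=\frac1{2d}\sum_i|\theta_{i,s+1}-\theta_{i,s}|.$$

Suppose that, for each $i$, the law of $\theta$ is unchanged when $\theta_{i,s}$ is negated for all $s$ in a set $I$ containing $t+1$. Put $\kappa_i=d^{-1}\sum_{s\in I,\,s\le t}\theta_{i,s}^2$.

The data laws before and after this negation have Kullback–Leibler divergence at most $3\kappa_i$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2\kappa_i}$. Predicting the wrong sign at the $i$-th point costs $|\theta_{i,t+1}|/d$. Hence every learner satisfies
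$$e_{t+1}\ge\frac1{2d}\sum_i\mathbb E\big[|\theta_{i,t+1}|(1-\sqrt{2\kappa_i})\big].$$
By Cauchy–Schwarz, this gives $e_{t+1}\ge a/8$ whenever, for all $i$,
$$\mathbb E\theta_{i,t+1}^2=a^2,\qquad\mathbb E|\theta_{i,t+1}|\ge a/2,\qquad\mathbb E\kappa_i\le1/32.\tag{6}$$

We use three constructions. In the first two, $I$ consists of all times.

*No drift.* Take $\theta_{i,s}=\sigma_ia$, with independent random signs $\sigma_i$ and $a=\frac16\min\{1,\sqrt{d/t}\}$. Then (6) holds.

*Martingale drift.* For $\Delta>0$, put $\delta=\frac16\min\{1,d\Delta\}$ and $M=\lfloor1/(6\delta)\rfloor$. Start from $\theta=0$. During the last $dM$ transitions before time $t+1$, the coordinates take turns making independent steps $\pm\delta$. Steps that fall before time 1 are included in $P_1$.

Under the natural filtration, this is a martingale with $\|D_s\|\le\Delta$. Also $|\theta_{i,s}|\le1/6$ and $\mathbb E\kappa_i\le M^2\delta^2\le1/36$. Put $a=\delta\sqrt M\gtrsim\min\{1,\sqrt{d\Delta}\}$. The bound $\mathbb E\theta_{i,t+1}^4\le3a^4$ gives $\mathbb E|\theta_{i,t+1}|\ge a/\sqrt3$, so (6) holds.

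*Predictable drift.* For $b>0$, put $a_0=\frac14\min\{1,(db)^{1/3}\}$. Choose times $t_p$ spaced $2\lceil a_0/b\rceil$ apart, and let
$$\theta_{i,s}=\sum_p\sigma_{i,p}\,(a_0-b|s-t_p|)_+ ,$$
with independent random signs $\sigma_{i,p}$. Every step has $\|D_s\|\le b$. Let $I$ be the support of the summand that is nonzero at the prediction time. Then $\kappa_i\le2a_0^3/(db)\le1/32$. It follows that, at every time $s$,
$$e_s\ge|\theta_{1,s}|/8.\tag{7}$$
Placing one $t_p$ at $t+1$ gives $e_{t+1}\ge a_0/8$.

The largest of the three lower bounds has the claimed order. ∎

## D Proof of Theorem 4

### D.1 Old Optima Are Good on Average

**Lemma 5.** *Consider consecutive epochs of $n$ rounds within $\{1,\dots,T\}$. At the start $r$ of each epoch, choose a $\mathcal G_r$-measurable $h_r\in\mathcal H$ with $R_r(h_r)\le R_r^*+\eta$, where $\eta>0$. Then*
$$\sum_r\sum_{s=r}^{r+n-1}\mathbb E[R_s(h_r)-R_s^*]\le n+T(nb+\eta).$$

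**Proof.** Put $a_s=\mathbb ER_s^*$. Every $\mathcal G_s$-measurable $h$ satisfies $\mathbb ER_{s'}(h)\le\mathbb ER_s(h)+(s'-s)b$ for $s'\ge s$. Taking near-minimizers gives $a_{s'}\le a_s+(s'-s)b$.

Each term of the epoch starting at $r$ is therefore at most $a_r-a_{r+n}+nb+\eta$. The differences $a_r-a_{r+n}$ telescope to at most 1. ∎

### D.2 Proof of Part (i)

Let $J$ be the largest integer with $8^{-J}\ge\max\{(d\Delta)^2,db,d/T\}$, and put $\varepsilon=2^{-J}$. If $J<2$, the claim is trivial. Otherwise $\varepsilon\asymp\varepsilon_*$, and we first analyse Algorithm 2 with this $J$.

Take the level-1 blocks as epochs. Their length is $n_1=d/\varepsilon^2$, so $n_1\le\varepsilon T$ and $n_1b\le\varepsilon$. The initial rounds and the incomplete last epoch cost at most $2n_1$. By Lemma 5 with $\eta=\varepsilon$, it suffices to compete in each epoch with its comparator $h=h_r$, at a further total cost $O(\varepsilon T)$.

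The projection $\pi_j$ in use at time $s$ was built from examples at most $2n_j$ rounds old. Lemma 3 gives
$$\Pr[\pi_jh(x_s)\ne h(x_s)]\lesssim\frac{dj}{k_j}+k_jn_j\Delta^2+n_jb\lesssim j2^{-j}.\tag{8}$$
Here we used $k_jn_j\Delta^2\le(d\Delta)^28^J2^{-j}\le2^{-j}$ and $n_jb\le\varepsilon\le2^{-j}$. So the links $v_j^*=(\pi_jh-\pi_{j-1}h)/2$ satisfy $\mathbb Ev_j^*(x_s)^2\lesssim j2^{-j}$.

The convex function $\varphi_s(q)=(1-y_sq)_+/2$ equals the 0–1 loss at $q=\pm1$. The algorithm's mistake probability is at most $\varphi_s(q_s)$, and $-g_s/2$ is a subgradient at $q_s$. Since $\pi_Jh=2\sum_jv_j^*$,
$$\varphi_s(q_s)-\varphi_s(\pi_Jh(x_s))\le\sum_jg_s\big(v_j^*(x_s)-\bar v_j(x_s)\big).\tag{9}$$

Consider one level-$j$ block, on which $v_j^*$ is fixed. In each round, the logarithm of the total weight grows by at most $\eta_jg_s\bar v_j(x_s)$. As $\eta_j\le1/2$, the logarithm of the weight of $v_j^*$ grows by at least $\eta_jg_sv_j^*(x_s)-\eta_j^2v_j^*(x_s)^2$. Summing over the block gives
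$$\sum_sg_s\big(v_j^*(x_s)-\bar v_j(x_s)\big)\le\frac{O(dj)}{\eta_j}+\eta_j\sum_sv_j^*(x_s)^2.$$

The expected contribution of level $j$ per round is thus at most a constant times
$$j\sqrt{d2^{-j}/n_j}\le j\varepsilon\big(2^{-j/2}+2^{(j-J)/2}\big).$$
These contributions to (9) sum to $O(J\varepsilon)$. By (8), replacing $\pi_Jh$ by $h$ costs another $O(J\varepsilon)$ per round. This proves the bound for the tuned algorithm.

To remove the tuning, run Algorithm 2 for every $2\le J\le\frac13\log_2(T/d)$. Combine the $K$ copies by exponential weights on their mistake probabilities. This adds at most $\sqrt{(T/2)\ln K}$ to the total loss [CL06, Theorem 2.2], which is $O(T^{-1/3})$ per round. ∎

### D.3 Proof of Part (ii)

In the predictable construction of C.3, at least one sixth of the times in each period have $|\theta_{1,s}|\ge a_0/2$. Averaging (7) proves the first claim.

For the second claim, put $q=\lfloor d/2\rfloor$ and $\alpha=\min\{1,(q\Delta)^{2/3}\}$. With $\mathbf e_i$ the standard basis vectors, we use the points
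$$x(i,u)=u\,\mathbf e_{2i-1}+\mathbf e_{2i},\qquad i\le q,\ u\in\mathbb N,$$
and the origin, with $\operatorname{sign}(0)=+1$. One linear classifier can apply a separate threshold in $u$ for each $i$.

*Reduction to order.* Fix a learner and $T$. Let $p$ be its probability of predicting $+1$, as a function of the past examples and the current point. The *pattern* of such an input is obtained by replacing the integers $u$ by their ranks. There are finitely many patterns in $T$ rounds.

Colour each $T$-element subset of $\mathbb N$ by the table of values $\lfloor10p\rfloor$ over all patterns. Here a pattern with $r$ distinct ranks is filled with the $r$ smallest elements of the subset. Ramsey's theorem gives an infinite set all of whose $T$-element subsets have the same colour. For inputs that use integers from this set, equal patterns give values of $p$ within $1/10$ of each other.

*The stream.* Take $2q$ complete ordered trees of depth $T$ and degree $K=2T$, one negative and one positive for each $i$. List them as negative 1, positive 1, negative 2, and so on. Assign increasing integers from the Ramsey set to their leaves.

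A leaf $u$ in a tree of pair $i$ represents the point $x(i,u)$, labelled with the sign of its tree. One linear classifier labels all these points correctly, so $R_s^*=0$.

Each tree has a current node, initially its root. For each tree, $P_s$ spreads mass $\alpha/(2q)$ uniformly over the leaves below the current node. The remaining mass is on the origin, with label $+1$.

Suppose $z_s$ lies below child $a$ of a current node. In a negative tree, the current node moves to child $a+1\pmod K$. In a positive tree, it moves to child $a-1\pmod K$. All nodes stop moving after round $T$.

Given the tree that was sampled, the new node is a uniformly random child of the old one. Hence $\mathbb E_sD_s=0$. Moreover,
$$\mathbb E\|D_s\|^2\le\alpha\big(\alpha/(2q)\big)^2\le\Delta^2 .$$

*The error.* With probability at least $1-T/K=1/2$, no move before round $s$ has wrapped around modulo $K$. On this event, the active leaves of each negative tree lie above all earlier examples from that tree. The active leaves of each positive tree lie below all earlier examples from that tree.

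A new point from pair $i$ therefore produces the same pattern, whichever of the two trees it comes from. The two trees are equally likely and have opposite labels. So the learner errs on such a point with probability at least $0.45$. It follows that $e_s\ge0.45\,\alpha/2\ge\alpha/5$ for all $s\le T$. ∎

### D.4 Proof of Part (iii)

Suppose the Littlestone dimension is infinite. Then, for every $N$, there are points $x_1,\dots,x_N$ and classifiers $h_1,\dots,h_N\in\mathcal H$ with $h_i(x_j)=+1$ exactly when $i\le j$. This is a theorem of Shelah and Hodges; see [ALMM19].

Repeat D.3 with $q=1$. Use $x_u$ in place of $x(1,u)$ and $x_N$ in place of the origin. For large $N$, the finite Ramsey theorem gives a homogeneous set of $2K^T+T$ integers below $N$. Assign its smallest $2K^T$ elements to the leaves. The same argument gives $\mathrm{Acc}_T\ge\Delta^{2/3}/5$.

Now suppose the Littlestone dimension is $L<\infty$. By [BPS09], there is an online learner whose total mistake probability, on any $n$ examples, exceeds the loss of the best $h\in\mathcal H$ by $O(\sqrt{Ln\ln(en)})$. Restart it every $n$ rounds. Lemma 5 with $b=0$ and $\eta\to0$ gives
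$$\mathrm{Acc}_T\lesssim\sqrt{L\ln(en)/n}+n/T.$$
With $n=\lceil T^{2/3}\rceil$, this tends to zero. ∎
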